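# A Short Proof of Oracle Efficient Groupwise Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Arunachaleswaran, Kannan, Roth and Ziani reduce online prediction for $N$ intersecting groups to ordinary no-regret learning. Their main theorem says that one can efficiently combine one learner per group so that a group appearing in $T_I$ rounds suffers only $O(\sqrt{T_I\log N})$ additional regret. Their proof rests on the analysis of AdaNormalHedge. We give a different rule for combining the learners, and prove the theorem from first principles in about a page. The proof consists of a telescoping sum, a conserved total weight, and the inequality $u-u^2\le\ln(1+u)\le u$. It gives the explicit bound $8\sqrt{T_I\ln N}$, with no advance knowledge of the horizon $T$ or of the group sizes. It also avoids the $\log\log T$ term that appears in the published guarantee for AdaNormalHedge but not in the statement of the theorem.

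## 1 Introduction

Suppose that a hospital must forecast the length of stay of each patient on admission. It could train one online model for elderly patients, another for diabetic patients, and so on. When an elderly diabetic patient arrives, however, the models may disagree, and only one forecast can be issued. The hospital would like to settle these disagreements so that every group does almost as well as it would have done with its own model. This is the problem of *groupwise regret*, introduced by Blum and Lykouris (2020). The main theorem of Acharya et al. (2023, Theorem 2) solves it efficiently.

**Theorem 1 (Informal).** *Given an online learner for each of $N$ intersecting groups, there is a single learner, with polynomial overhead in running time, whose regret on each group of size $T_I$ exceeds that of the group's own learner by $O(\sqrt{T_I\log N})$.*

The difficulty is that the right learning rate for a group depends on its size, which is unknown and differs from group to group. Acharya et al. leave this to the AdaNormalHedge algorithm of Luo and Schapire (2015), so a complete version of their proof must include the analysis of that algorithm.

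We give a direct proof in which no learning rate ever changes. Sort the groups into *levels* according to how often they have appeared so far, and make each prediction in stages. At stage $k$, draw one of the current individual's groups whose level is at least $k$. If its level is exactly $k$, follow its learner. Otherwise, defer to stage $k+1$. Each stage has its own multiplicative weights, with the fixed rate $2^{-k}$.

A group's regret is then exactly the sum of its regrets at the stages in which it takes part. Stage $k$ contributes at most $2^{k+1}\ln N$, however long the process runs. Summing a geometric series finishes the proof.

### 1.1 Related Work

Blum and Lykouris (2020) reduce groupwise regret to the sleeping experts problem, with one expert for each pair of a group and a hypothesis. Acharya et al. (2023) instead use one learner per group. We keep their decomposition and replace the aggregation rule and its analysis. Deng, Hsu and Liu (2024) study the separate question of how to avoid enumerating the groups, under additional assumptions.

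Several sleeping experts algorithms come close to the bound in Theorem 1.

- **Known group sizes.** Fixed per-expert rates have short analyses (Blum and Mansour, 2007; Gaillard, Stoltz and van Erven, 2014, Theorem 1), but must be tuned in advance. Copying each expert for a geometric grid of rates removes this requirement, at the price of replacing $\log N$ by $\log N+\log\log T$.
- **Adaptive algorithms.** Theorems 1 and 3 of Luo and Schapire (2015) give regret $\sqrt{3T_I(\ln N+\ln B+1)}$, where $B\le\frac52+\frac32\ln(1+T)$. Read literally, this yields Theorem 1 only up to a $\log\log T$ term, which Luo and Schapire treat as nearly constant. Adapt-ML-Prod (Gaillard et al., 2014, Corollary 4) has such a term as well. It persists in the recent work on multi-group learning of Sun et al. (2026, Section 2).
- **Coin betting.** The sleeping experts bound in Orabona's monograph (Section 13.8) has a $\log T_I$ term under the square root.

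We know of no earlier proof of the bound exactly as stated when the group sizes are unknown.

Our ingredients are borrowed. The multiplicative update and its logarithmic inequality are those of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007). Preserving the total weight of the awake experts comes from Freund et al. (1997). Running Prod relative to a fallback, so that the fallback pays no quadratic error term, is the idea of Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). Kapralov and Panigrahy (2011) and Daniely and Mansour (2019) stack combiners across geometric time scales to control regret on intervals. What we add is to index the stack by each group's own count, and to give each deferring group its own weight at every earlier stage.

## 2 Model

We work in the model of Acharya et al. There is a context space $X\subseteq[0,1]^d$, a prediction set $\mathcal A$, an outcome set $\mathcal Y$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and a benchmark class $H$ of policies $f:X\to\mathcal A$. Groups are described by a family $\mathcal I$ of $N$ subsequences $I:\{1,\dots,T\}\to\{0,1\}$. We call $I$ *active* in round $t$ if $I(t)=1$, and write $T_I=\sum_t I(t)$. Round $t$ proceeds as follows.

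1. The learner sees the context $x_t$ and which subsequences are active.
2. The learner chooses a policy $p_t$, possibly at random. The adversary chooses $y_t$ without seeing the learner's random choices in this round.
3. The learner sees $y_t$ and loses $\ell(p_t(x_t),y_t)$.

The regret on subsequence $I$ is
$$
\mathbb E\left[\sum_t I(t)\,\ell(p_t(x_t),y_t)-\inf_{f\in H}\sum_t I(t)\,\ell(f(x_t),y_t)\right].
$$

In running times, arithmetic operations have unit cost, and evaluating a policy and its loss takes time polynomial in $d$.

**External Regret Minimization.** For each $I$ we are given an online algorithm $\mathcal Z_I$, to be run only on the rounds in which $I$ is active. In such a round it proposes a policy $z_t^I$, whose loss we denote by
$$\ell_t(I)=\ell(z_t^I(x_t),y_t).$$
Its *external regret* is the regret defined above with $z_t^I$ in place of $p_t$. The adversary may be oblivious or adaptive, provided that the bounds assumed for the $\mathcal Z_I$ hold against the same kind of adversary.

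## 3 Subsequence Regret Minimization via Deferral

If $N=1$ we simply follow the only learner, so assume $N\ge2$. The *level* of $I$ in round $t$ is
$$
k_t(I)=\min\Big\{k\in\{1,2,\dots\}:\ \sum_{s\le t}I(s)\le 4^k\ln N\Big\}.
$$
The subsequences that take part in stage $k$ of round $t$ are
$$
A_t^k=\{I:\ I(t)=1,\ k_t(I)\ge k\}.
$$

In the algorithm, $L_t^k$ is the expected loss if we start from stage $k$. The quantity $\delta_t^k(I)$ is the amount saved by drawing $I$ at that stage, compared with deferring.

> **Algorithm 1: Aggregation by deferral**
>
> Start with weights $w^k(I)=1$ for all $k\ge1$ and $I\in\mathcal I$. In a round with no active subsequence, predict arbitrarily. In every other round $t$:
>
> **(a) Proposals.** Obtain $z_t^I$ from $\mathcal Z_I$ for each active $I$.
>
> **(b) Selection.** Let $q_t^k$ be the distribution on $A_t^k$ proportional to $w^k$. For $k=1,2,\dots$, draw $I\sim q_t^k$; if $k_t(I)=k$, play $p_t=z_t^I$ and stop drawing.
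>
> **(c) Update.** Observe $y_t$ and pass it to each active $\mathcal Z_I$. Let $m$ be the highest level of an active subsequence, and put $L_t^{m+1}=0$. For $k=m,\dots,1$, compute, for $I\in A_t^k$,
> $$
> \delta_t^k(I)=\begin{cases}L_t^{k+1}-\ell_t(I)&\text{if }k_t(I)=k,\\[2pt] 0&\text{if }k_t(I)>k,\end{cases}
> $$
> $$
> \bar\delta_t^k=\sum_{I\in A_t^k}q_t^k(I)\,\delta_t^k(I),\qquad L_t^k=L_t^{k+1}-\bar\delta_t^k,
> $$
> and set
> $$
> w^k(I)\leftarrow w^k(I)\,\frac{1+2^{-k}\delta_t^k(I)}{1+2^{-k}\bar\delta_t^k}\qquad\text{for each }I\in A_t^k.
> $$

The sets $A_t^1,\dots,A_t^m$ are nonempty, and every member of $A_t^m$ has level $m$. Step (b) therefore stops by stage $m$. Step (c) does not depend on where it stopped.

**Theorem 2.** *Suppose that each $\mathcal Z_I$ has external regret at most $\alpha_I$ against $H$. Then, for every $I\in\mathcal I$, the regret of Algorithm 1 on $I$ is at most*
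$$
\alpha_I+8\sqrt{T_I\ln N}.
$$
*Its running time per round is at most the sum of the running times of the $\mathcal Z_I$, plus a polynomial in $N$ and $d$.*

If the adversary chooses the subsequences adaptively, so that $T_I$ is random, the bound holds with an expectation around it. The full proof is in Appendix A. Appendix B covers fractional membership, which Acharya et al. also allow.

**Comparison with the proof of Acharya et al.** The analysis of AdaNormalHedge uses the potential $\exp([R]_+^2/3C)$ of two running statistics, with weights given by its finite differences. That potential is not conserved, so one must estimate its increase in each round and sum the estimates. Adapt-ML-Prod similarly requires a bound on the weight created by every change of learning rate. In both cases this growth is the main technical step, and it is the source of the $\log\log T$ term.

In Algorithm 1 the total weight at each stage is always exactly $N$, so that step disappears. The proof invokes no regret bound other than the hypothesis on the $\mathcal Z_I$. The price is that aggregation takes $O(N\min\{N,\log(2T)\})$ arithmetic operations per round instead of $O(N)$, which is within the polynomial overhead that the theorem allows. Each $\mathcal Z_I$ is still run at most once per round.

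## 4 Application to Online Linear Regression

Algorithm 1 can replace the aggregation rule in each application given by Acharya et al. We record the regression corollary with explicit constants.

Take $\mathcal A=\mathcal Y=[0,1]$ and the squared loss. On any $n$ examples with contexts in $[0,1]^d$, the forecaster of Azoury and Warmuth (2001) has regret at most $\|\theta\|_2^2+d\ln(1+n)$ against each linear predictor $x\mapsto\langle\theta,x\rangle$, and takes time polynomial in $d$ per round (see Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Clipping its predictions to $[0,1]$ cannot increase its loss. Use the clipped forecaster for every $\mathcal Z_I$. Algorithm 1 does not otherwise depend on $H$, so we may apply Theorem 2 to each linear predictor separately.

**Corollary 1.** *There is an online regression algorithm, running in time polynomial in $N$ and $d$ per round, whose regret on each group $I$ against each $\theta\in\mathbb R^d$ is at most*
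$$
\|\theta\|_2^2+d\ln(1+T_I)+8\sqrt{T_I\ln N}.
$$

## A Proof of Theorem 2

By step (c), $L_t^k$ is the $q_t^k$-average of the quantity that equals $\ell_t(I)$ when $k_t(I)=k$ and $L_t^{k+1}$ otherwise. By downward induction on $k$, it is the expected loss of step (b) started at stage $k$, with the past, the proposals and $y_t$ held fixed. In particular, $L_t^1$ is the algorithm's conditional expected loss in round $t$. Every $L_t^k$ lies in $[0,1]$, so $|\delta_t^k(I)|\le1$ and $|\bar\delta_t^k|\le1$, and all weights stay positive.

Fix $I$. We show that on every run of the algorithm,
$$
\sum_{t:\,I(t)=1}\big(L_t^1-\ell_t(I)\big)\le 8\sqrt{T_I\ln N}. \tag{1}
$$
Taking expectations in (1) and adding the external regret of $\mathcal Z_I$ gives the regret bound in the theorem.

**The regret splits over the stages.** Suppose that $I$ is active in round $t$ and has level $j$. Then $I\in A_t^k$ exactly when $k\le j$, and
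$$
\sum_{k=1}^{j}\big(\delta_t^k(I)-\bar\delta_t^k\big)
=\big(L_t^{j+1}-\ell_t(I)\big)+\sum_{k=1}^{j}\big(L_t^k-L_t^{k+1}\big)
=L_t^1-\ell_t(I). \tag{2}
$$
Let $K=k_T(I)$ be the final level of $I$. Levels never decrease, so summing (2) over $t$ shows that the left side of (1) equals $R_1+\dots+R_K$, where
$$
R_k=\sum_{t:\,I\in A_t^k}\big(\delta_t^k(I)-\bar\delta_t^k\big).
$$

**Stage $k$ contributes at most $2^{k+1}\ln N$.** The denominator in the update is the $q_t^k$-average of the numerators. Since $q_t^k$ is proportional to $w^k$, the update preserves the total weight of $A_t^k$. The other weights do not change. Hence the weights at stage $k$ always sum to $N$, and the final value of $w^k(I)$ is at most $N$.

For $|u|\le\frac12$ we have $u-u^2\le\ln(1+u)\le u$. (The function $\ln(1+u)-u+u^2$ has derivative $u(1+2u)/(1+u)$, so its minimum on this interval is at $0$.) Applying the lower bound to the numerators and the upper bound to the denominators gives
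$$
\ln N\ \ge\ \ln w^k(I)
=\sum_{t:\,I\in A_t^k}\ln\frac{1+2^{-k}\delta_t^k(I)}{1+2^{-k}\bar\delta_t^k}
\ \ge\ 2^{-k}R_k-4^{-k}\sum_{t:\,I\in A_t^k}\delta_t^k(I)^2. \tag{3}
$$
Now $\delta_t^k(I)$ vanishes unless $I$ has level exactly $k$. By the definition of levels, this happens in at most $4^k\ln N$ active rounds. The term subtracted in (3) is therefore at most $\ln N$, and $R_k\le2^{k+1}\ln N$.

**Summing over the stages.** If $T_I\le\ln N$, the left side of (1) is at most $T_I\le\sqrt{T_I\ln N}$. Otherwise $4^{K-1}\ln N<T_I$: for $K=1$ this is the case assumption, and for $K\ge2$ it follows from the minimality of $K$. Thus
$$
\sum_{k=1}^K R_k\ \le\ 8\cdot2^{K-1}\ln N\ \le\ 8\sqrt{T_I\ln N},
$$
which proves (1).

**Running time.** If no active subsequence has level exactly $k$, then stage $k$ always defers and changes no weight, so it can be skipped. There remain $O(\min\{N,\log(2T)\})$ stages, each taking $O(N)$ operations. The weight $w^k(I)$ need only be stored once $I$ reaches level $k$. The only other work is to update the counts, run each active $\mathcal Z_I$ once, and evaluate its proposal. ∎

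## B Fractional Time Selection

Suppose that $I(t)\in[0,1]$, and that $\mathcal Z_I$ has regret at most $\alpha_I$ for the losses weighted by $I(t)$. Call $I$ active if $I(t)>0$, and let $A_t^k$ consist of the active subsequences of level at least $k$. The definitions of $T_I$ and of the levels are unchanged. Modify Algorithm 1 in two ways:

1. Take $q_t^k(I)$ proportional to $I(t)\,w^k(I)$.
2. Multiply $w^k(I)$ by $1-I(t)+I(t)\rho(I)$, where $\rho(I)$ is the ratio in step (c).

The total weight at stage $k$ changes by $\sum_{I\in A_t^k}I(t)\,w^k(I)\,(\rho(I)-1)$. This is zero because $\rho$ has $q_t^k$-average $1$. By concavity of the logarithm,
$$
\ln\big(1-I(t)+I(t)\rho(I)\big)\ge I(t)\ln\rho(I).
$$
So the inequality between the two ends of (3) holds with a factor $I(t)$ inserted in every sum over $t$, including the one defining $R_k$. The definition of levels still gives $\sum_{t:\,k_t(I)=k}I(t)\le4^k\ln N$, so again $R_k\le2^{k+1}\ln N$.

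Multiplying (2) by $I(t)$ and summing as before gives
$$
\sum_{t:\,I(t)>0} I(t)\big(L_t^1-\ell_t(I)\big)\le8\sqrt{T_I\ln N}.
$$
Theorem 2 therefore holds for fractional time selection, with the same constant. ∎
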